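# Entropy Density Characterizes the Matrix–Vector Complexity of Learning Arbitrary Matrix Families

Claude

*Autonomous unpublished manuscript*

## Abstract

How many products $x\mapsto Ax$ and $x\mapsto A^\top x$ are needed to find a near-best approximation of an unknown $n\times n$ matrix within a family $\mathcal F$? Amsel et al. asked for a general theory of this problem, analogous to the theory of VC and fat-shattering dimension. We give one for every closed family, without assuming linearity, convexity or finiteness. The governing parameter is a covering quantity that we call the entropy density. It determines the query complexity of $(1+\varepsilon)$-approximation up to factors $\mathrm{poly}(\log n/\varepsilon)$ in the query count and the accuracy. It also determines the exact query exponent of constant-factor approximation.

Our upper bounds use only a Gaussian sketch. In particular, if any adaptive algorithm attains a constant factor $\gamma$ with $Q$ queries, then a sketch of size $\tilde O(Q\,(n/Q)^{1/(j+2)})$ attains the factor $\gamma^j$, up to a small additive error. For every $j$, no non-adaptive method achieves a better exponent.

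## 1 Introduction

### 1.1 Motivation

Hessians of neural networks and solution operators of differential equations can be applied to vectors, but are too expensive to form. One therefore tries to learn a structured surrogate from a few products. Let $\mathcal F\subseteq\mathbb R^{n\times n}$ be nonempty and closed, let $\|\cdot\|$ be the Frobenius norm, and put

$$\mathrm{opt}(A)=\min_{B\in\mathcal F}\|A-B\|.$$

The goal is to find $B\in\mathcal F$ with $\|A-B\|\le\gamma\,\mathrm{opt}(A)$, using few products with $A$ and $A^\top$.

Amsel et al. [1] showed that $\tilde O(\sqrt{\log|\mathcal F|})$ queries suffice for finite families, and that this is tight in the worst case. For a given family, however, cardinality says little. Dense $\sqrt n\times\sqrt n$ sign matrices and diagonal $n\times n$ sign matrices both form families of size $2^n$. The first requires about $\sqrt n$ queries and the second $O(1)$. The authors of [1] asked whether a general theory characterizes the query complexity, and they left the role of adaptivity open.

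### 1.2 Contributions

Consider a set of matrices whose differences have their rows and columns in two fixed subspaces of dimension $d$. A query on this set returns only $d$ informative numbers. Count the bits needed to name a good approximation for a matrix in the set, divide by $d$, and take the supremum over such sets. This is the *entropy density* $\kappa$ of $\mathcal F$ (Definition 2).

First, every algorithm needs $\tilde\Omega(\kappa)$ queries, even if it is adaptive (**Contribution I**, Theorem 1).

Second, this is the only obstruction. If $\kappa$ is measured at factor $\gamma$, then $O(\kappa(n/\kappa)^{1/(j+2)})$ Gaussian queries attain factor $\gamma^j$, for each $j\ge0$. The hidden factor is polynomial in $j$, $\gamma^j$ and the inverse accuracy. This is our main result (**Contribution II**, Theorem 2).

Third, we deduce the characterizations stated in the abstract. We also show that a union of $N$ families, each having its own adaptive approximation scheme of cost $q$, can be learned from $\tilde O(q+\sqrt{\log N})$ non-adaptive queries (**Contribution III**).

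Fourth, the exponent $1/(j+2)$ is optimal for non-adaptive methods. Taking $j=1$, the largest advantage that adaptivity can give at a fixed constant factor has exponent exactly $1/3$ (**Contribution IV**, Theorem 3).

All results concern the number of queries. Our decoders are not computationally efficient.

### 1.3 Techniques

By the minimax theorem, we may draw $A$ from a known prior. The central step is Lemma 1. It says that once $m$ further Gaussian queries no longer move the posterior mean, $L$ bits of advice about $A$ are useful only inside an *observable* subspace of dimension about $L/m$.

Finding this subspace is the main difficulty. For a nonlinear family it depends on $A$, and its dimension can far exceed $m$, so the answers do not span it. We obtain it from the Hessian of a smooth convex function evaluated at a single perturbed answer. Gaussian integration by parts in the query shows that this Hessian captures part of $A$. Integration by parts in the perturbation shows that its trace is small.

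We then take the advice to be the name of a good approximation. In dimension $d$ this costs $\kappa d$ bits, so the lemma reduces the dimension to about $\kappa d/m$. Repeating the reduction proves Theorem 2.

## 2 Background and Related Work

### 2.1 Specific families

Approximation schemes are known for low-rank matrices [2], fixed sparsity patterns [3], hierarchical matrices [4], and matrices with prescribed row subspaces [5]. Musco and Ramesh [6] give nearly instance-optimal, non-adaptive bounds for every fixed sparsity pattern. Theirs is the closest family-by-family result we know. It concerns coordinate subspaces, and it is sharper than our result in that case.

### 2.2 General families

The finite-family bound of [1] has factor $3+\varepsilon$, and an update to that paper reports factor $1+\varepsilon$. By covering, [1] also obtains $\tilde O(\sqrt{q\log(1/\alpha)})$ queries for linear families of dimension $q$, with additive error $\alpha\|A\|$. These bounds depend only on the size of the family.

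### 2.3 Tools

Splitting a matrix into a low-rank part and a spectrally flat part follows Hutch++ [7]. We bound selection bias by mutual information as in Russo and Zou [8], and use Gaussian decoupling [9] and Stein's identity [10]. The increment arguments follow weak regularity [11] and correlation rounding [12].

Theorem 1 combines a Gaussian channel argument, as in [13], with the sampling of a list from a reference distribution, as in [14]. Theorem 3 uses wiretap codes [15] and the Fourier analysis of hidden matchings [16, 17].

## 3 Main Algorithms and Analysis

The letters $C,c$ denote positive absolute constants, and logarithms are natural. All projectors are orthogonal. Algorithms are randomized and Borel measurable, and computation is free. A *Gaussian sketch* is $(G,AG,G',A^\top G')$, where $G,G'$ are independent standard Gaussian matrices.

We use the standard fact that $O(\varepsilon^{-2}\log(2N/\xi))$ Gaussian queries estimate $\|A-B\|$ within a factor $1\pm\varepsilon$ for $N$ given matrices $B$, with failure probability $\xi$ [1, Fact 1].

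It is convenient to work at one scale at a time.

**Definition 1 (Learner).** Let $\gamma\ge1$ and $\varepsilon>0$. A *$(\gamma,\varepsilon)$-learner* receives $B_0\in\mathcal F$ and $r>0$ with $\|A-B_0\|\le r$. With probability at least $2/3$, it returns $B\in\mathcal F$ satisfying

$$\|A-B\|\le\gamma\,\mathrm{opt}(A)+\varepsilon r.\tag{1}$$

Let $Q(\mathcal F;\gamma,\varepsilon)$ be the least worst-case number of queries of such a learner. Let $Q_G(\mathcal F;\gamma,\varepsilon)$ be the same quantity for learners that use a Gaussian sketch.

Every $\gamma$-approximation algorithm is a $(\gamma,\varepsilon)$-learner. Since $\mathrm{opt}(A)\le r$, every $(1+\varepsilon)$-approximation algorithm is a $(1,\varepsilon)$-learner. Corollary 1 goes in the other direction.

**Definition 2 (Entropy density).** For an integer $d\ge1$, a *$d$-patch of radius $r$* is a nonempty set

$$\{A_0+PXP':X\in\mathbb R^{n\times n}\}\cap\{A:\|A-B_0\|\le r\},$$

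where $A_0$ is arbitrary, $B_0\in\mathcal F$, and $P,P'$ are projectors of rank at most $d$. A *$(\gamma,\varepsilon)$-list* for the patch is a subset of $\mathcal F$ that contains, for each $A$ in the patch, a matrix $B$ satisfying (1). Define

$$\kappa(\mathcal F;\gamma,\varepsilon)=\sup_{d\ge1}\ \sup_{d\text{-patches}}\ \frac{\log(\text{size of the smallest }(\gamma,\varepsilon)\text{-list})}{d}.$$

All three quantities are unchanged if $\mathcal F$ is translated or rescaled.

### 3.1 Contribution I: A lower bound for every family

**Theorem 1.** For every $\mathcal F$, $\gamma\ge1$ and $\varepsilon\in(0,1)$,

$$\kappa(\mathcal F;\gamma,3\varepsilon)\le C\,\big(Q(\mathcal F;\gamma,\varepsilon)+1\big)\log(2\gamma n/\varepsilon).$$

**Proof.** Fix a learner with $Q$ queries and a $d$-patch. We may assume $d\le n$ and $r=1$. Identify the affine space of the patch isometrically with $\mathbb R^k$, where $k\le d^2$, placing the origin at the projection of $B_0$. The patch then lies in the unit ball.

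On this space, each answer is determined by at most $d$ linear functionals. By Gram–Schmidt, the learner can be simulated by reading $s=\min(Qd,k)$ coordinates $t_i=\langle e_i,X\rangle$ along adaptively chosen orthonormal vectors $e_i$. Run it with the warm start $(B_0,2)$. Let $\nu$ be the law of its output when $X\sim N(0,I_k)$.

Put $\tau=\varepsilon/(8\gamma)$ and $\sigma=\tau/(3d)$. Fix $X_0$ in the patch, and instead draw $X\sim N(X_0,\sigma^2I_k)$. For each random seed, the likelihood ratio between the two laws of the transcript $t$ is

$$\prod_{i\le s}\sigma^{-1}\exp\Big(\frac{t_i^2}{2}-\frac{(t_i-\langle e_i,X_0\rangle)^2}{2\sigma^2}\Big)\le\sigma^{-Qd}e^{\|t\|^2/2}.$$

With probability at least $\frac89\cdot\frac23>\frac12$, we have $\|X-X_0\|\le\tau$ and the learner succeeds. In that event $\|t\|\le2$. Moreover, for every $A'$ within distance $\tau$ of $X_0$, the output satisfies

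$$\|A'-B\|\le\gamma\,\mathrm{opt}(A')+2\varepsilon+2\tau(1+\gamma)\le\gamma\,\mathrm{opt}(A')+3\varepsilon.$$

Thus the outputs that serve all these $A'$ have $\nu$-measure at least $\vartheta=\sigma^{Qd}/(2e^2)$.

The patch has a $\tau$-net of size at most $(3/\tau)^{d^2}$. By a union bound, $\lceil\vartheta^{-1}(d^2\log(3/\tau)+1)\rceil$ independent samples from $\nu$ form a $(\gamma,3\varepsilon)$-list with positive probability. Take logarithms and divide by $d$. $\square$

### 3.2 Contribution II: Learning from a Gaussian sketch

#### 3.2.1 Algorithm

Normalize so that $B_0=0$ and $r=1/2$. A *Bayes decoder* computes the posterior mean of the matrix under some prior, given a prefix of the sketch, and returns a nearest point of $\mathcal F$. The algorithm uses a finite mixture of Bayes decoders. The mixture is constructed in the proof and does not depend on $A$.

> **Algorithm 1.**
> 1. Query a Gaussian sketch of $A$.
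> 2. Draw $Z$ uniformly from the ball of radius $\delta$, and form the sketch of $A+Z$.
> 3. Apply a decoder drawn from the mixture to obtain a candidate in $\mathcal F$.
> 4. Repeat steps 1–3 independently $O(\varepsilon^{-2}\log(2/\xi))$ times. Using one more sketch, return the candidate with the smallest estimated error.

#### 3.2.2 Analysis

**Theorem 2.** Let $\gamma\ge1$, $\varepsilon\in(0,1)$, and let $j\ge0$ be an integer. Let $0<\delta\le c\varepsilon^2/((j+1)\gamma^{2j})$ and $\kappa=1+\kappa(\mathcal F;\gamma,\delta)$. Then

$$Q_G(\mathcal F;\gamma^j,\varepsilon)\le C\,\delta^{-9}\,\kappa\,(n/\kappa)^{1/(j+2)}.$$

Failure probability $\xi$ costs a further factor $O(\log(2/\xi))$.

We begin with the statement about advice, which does not involve $\mathcal F$.

**Lemma 1.** Let $\delta\in(0,1)$ and $m\ge300/\delta^2$. Suppose that we are given:

- a $\sigma$-field $\mathcal S$ and a random matrix $R$ with $\|R\|\le1$;
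- a finite-valued random variable $W$ with conditional entropy $H(W\mid\mathcal S)\le L$;
- an $\mathcal S$-measurable projector $P$, and $\mathcal S$-measurable matrices $M_w$ with $\|M_w\|\le1$.

Let $g_1,\dots,g_m$ be independent standard Gaussian vectors, independent of $(\mathcal S,R,W)$. Let $\mathcal S'$ be generated by $\mathcal S$, the pairs $(g_t,Rg_t)$, and independent auxiliary randomness. Put $\eta=(\mathbb E\|\mathbb E[R\mid\mathcal S']\|^2)^{1/2}$. Then there is an $\mathcal S'$-measurable projector $P^+\preceq P$ such that

$$\mathbb E\operatorname{rank}P^+\le C\delta^{-4}(1+L/m),\qquad \mathbb E\langle(P-P^+)R,M_W\rangle\le\delta+\eta.$$

**Proof.** The auxiliary variables are standard Gaussian vectors $z_t$ and uniform variables $u_t\in[0,1]$. Let $\mathcal S_t$ be generated by $\mathcal S$ and $(g_i,Rg_i,z_i,u_i)_{i\le t}$. Let $\pi_t$ be the law of $W$ given $\mathcal S_t$.

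By the chain rule, $\sum_t\mathbb E\,\mathrm{KL}(\pi_t\|\pi_{t-1})\le L$. Put

$$D=\max(1,2L/m),\qquad \rho=\lceil32D/\delta^2\rceil.$$

Call $t$ *good* if $\mathbb E\,\mathrm{KL}(\pi_t\|\pi_{t-1})\le D$. At least $m/2$ indices are good.

*Claim.* Let $t$ be good. Let $\Pi$ be an $\mathcal S_{t-1}$-measurable projector with $\mathbb E\langle\Pi R,M_W\rangle>\delta+\eta$. Then there is an $\mathcal S_t$-measurable projector $\Delta\preceq\Pi$ with

$$\mathbb E\operatorname{rank}\Delta\le8\rho,\qquad \mathbb E\|\Delta R\|^2\ge\delta^2/128.$$

The claim implies the lemma. Start from $\Pi=P$, and replace $\Pi$ by $\Pi-\Delta$ at successive good indices for as long as the claim applies. Each replacement lowers $\mathbb E\|\Pi R\|^2$ by at least $\delta^2/128$. There are therefore at most $128/\delta^2<m/2$ replacements. Take $P^+=P-\Pi$ at the end.

To prove the claim, write $g=g_t$, $y=Rg$ and $z=z_t$. For a function $f$ of $w$ and $\beta>0$, define

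$$\Lambda_\beta(f)=\beta^{-1}\log\sum_w\pi_{t-1}(w)e^{\beta f(w)}.$$

The variational formula for relative entropy gives, for any random $f$,

$$\mathbb E\sum_w\pi_t(w)f(w)\le D/\beta+\mathbb E\Lambda_\beta(f).\tag{2}$$

Decompose $\Pi M_w=M_w^{\rm low}+M_w^{\rm flat}$, where the first term is the rank-$\rho$ truncated singular value decomposition. Both terms have norm at most $1$, and $\|M_w^{\rm flat}\|_{\rm op}\le\rho^{-1/2}$.

*Step 1: the flat part.* Put $\bar M=\sum_w\pi_t(w)M_w^{\rm flat}$. The vector $g$ is independent of $(\mathcal S_{t-1},R,W)$, and $yg^\top$ is $\mathcal S_t$-measurable. Hence

$$\mathbb E\langle R,M_W^{\rm flat}\rangle=\mathbb E\langle yg^\top,M_W^{\rm flat}\rangle=\mathbb E\langle yg^\top,\bar M\rangle\le\eta+\mathbb E\langle R(gg^\top-I),\bar M\rangle.$$

The inequality holds because $\bar M$ is $\mathcal S'$-measurable and has norm at most $1$.

The function $\Psi(N)=\Lambda_\beta(w\mapsto\langle N,M_w^{\rm flat}\rangle)$ is convex. Let $g'$ be an independent copy of $g$, and put $g_\pm=(g\pm g')/\sqrt2$. These are independent standard Gaussian vectors, and $gg^\top-g'g'^\top=g_+g_-^\top+g_-g_+^\top$. Applying Jensen's inequality twice,

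$$\mathbb E\Psi(R(gg^\top-I))\le\mathbb E\Psi(R(gg^\top-g'g'^\top))\le\mathbb E\Psi(2Rg_+g_-^\top).$$

Given everything except $g_-$, each $\langle Rg_+g_-^\top,M_w^{\rm flat}\rangle$ is a centered Gaussian of variance at most $\|Rg_+\|^2/\rho$. Moving the expectation over $g_-$ inside the logarithm bounds the last expression by $2\beta/\rho$. With $\beta=4D/\delta$, inequality (2) gives

$$\mathbb E\langle R,M_W^{\rm flat}\rangle\le\eta+\delta/2.$$

Let $E_w\preceq\Pi$ be the projector onto the column space of $M_w^{\rm low}$. The hypothesis of the claim now yields

$$\mathbb E\|E_WR\|\ge\mathbb E\langle R,M_W^{\rm low}\rangle>\delta/2.$$

For a fixed matrix $N$, Hölder's inequality and $\mathbb E\|Ng\|^4\le3\|N\|^4$ give $\mathbb E\|Ng\|\ge\|N\|/\sqrt3$. Therefore

$$\mathbb E\|E_Wy\|\ge a,\qquad a:=\delta/4.\tag{3}$$

*Step 2: a convex function.* The projector $E_W$ depends on $W$, and we must replace it by an observable one. Now set $\beta=8\rho/a$ and $\sigma=a/(8\sqrt\rho)$, and define

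$$h_0(v)=\Lambda_\beta(w\mapsto\|E_wv\|),\qquad h(v)=\min_{v'}\Big\{h_0(v')+\frac2a\|v-v'\|^2\Big\}.$$

Both functions are determined by $\mathcal S_{t-1}$ and depend on $v$ only through $\Pi v$. The function $h_0$ is convex, nonnegative and $1$-Lipschitz, with $h_0(0)=0$. Its Moreau envelope $h$ is therefore convex, has a $(4/a)$-Lipschitz gradient, and satisfies $h(0)=0$ and $h\ge h_0-a/8$. By (2), (3) and $D\le\rho$,

$$\mathbb Eh(y)\ge a-a/8-a/8=3a/4.\tag{4}$$

For $s>0$, put $b(s)=s\sqrt\rho+\beta s^2/2$. Gaussian concentration gives $\mathbb E_ze^{\beta s\|E_wz\|}\le e^{\beta b(s)}$. The triangle inequality and Jensen's inequality then give $\mathbb E_zh_0(v+sz)\le h_0(v)+b(s)$. Shifting the minimizer $v'$ by $sz$ transfers this bound to $h$. Together with convexity, we obtain for every $v$

$$h(v)\le\mathbb E_zh(v+sz)\le h(v)+b(s).\tag{5}$$

Note that $b(\sigma)=3a/16$ and $b(2\sigma)=a/2$.

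*Step 3: the Hessian.* Define

$$K=\frac a4\,\nabla^2h(y+\sigma z).$$

Given $(\mathcal S_{t-1},R)$, the vector $y+\sigma z$ has a density. Thus $K$ exists almost surely, and $0\preceq K\preceq\Pi$.

Gaussian integration by parts is valid for the Lipschitz map $\nabla h$. Integrating by parts in $g$, and then using convexity, (4) and (5), we get

$$\mathbb E\langle RR^\top,K\rangle=\frac a4\,\mathbb E\langle y,\nabla h(y+\sigma z)\rangle\ge\frac a4\,\mathbb E[h(y+\sigma z)-h(\sigma z)]\ge\frac a4\Big(\frac{3a}4-\frac{3a}{16}\Big)\ge\frac{a^2}8.$$

Integrating by parts in $z$, and then using convexity and (5), we get

$$\mathbb E\operatorname{tr}K=\frac a{4\sigma^2}\,\mathbb E\langle\sigma z,\nabla h(y+\sigma z)\rangle\le\frac a{4\sigma^2}\,\mathbb E[h(y+2\sigma z)-h(y+\sigma z)]\le\frac{a\,b(2\sigma)}{4\sigma^2}=8\rho.$$

Let $\Delta$ project onto the eigenspaces of $K$ with eigenvalue greater than $u_t$. Then $\Delta\preceq\Pi$, and the average of $\Delta$ over $u_t$ is $K$. This proves the claim. $\square$

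The next lemma is the Bayesian form of Theorem 2.

**Lemma 2.** Suppose that $0\in\mathcal F$, $\delta\in(0,1)$ and $\kappa=1+\kappa(\mathcal F;\gamma,\delta)\le n$. Put $p=(n/\kappa)^{1/(j+2)}$. For every random $A$ with $\|A\|\le1$, some Bayes decoder using $O((j+1)\delta^{-8}\kappa p)$ Gaussian queries returns $\hat B\in\mathcal F$ with $\|\hat B\|\le2$ and

$$\mathbb E\|A-\hat B\|^2\le\gamma^{2j}\,\mathbb E\,\mathrm{opt}(A)^2+C(j+1)\gamma^{2j}\delta.$$

**Proof.** Let $m=\lceil C_1\delta^{-6}\kappa p\rceil$, with $C_1$ large. Divide the sketch into $\lceil\delta^{-2}\rceil$ windows, each with $(j+2)m$ queries on each side.

The posterior means after successive windows form a martingale in the unit ball. Hence some window has an increment of mean square at most $\delta^2$. Let $\mu$ be the posterior mean just before this window, and put $R=A-\mu$, so that $\|R\|\le2$. Then

$$\mathbb E\|\mathbb E[R\mid\mathcal S']\|^2\le\delta^2\tag{6}$$

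whenever $\mathcal S'$ is generated by data up to the end of this window and by independent randomness.

The decoder returns a nearest point $\hat B\in\mathcal F$ to $\mu$. It satisfies $\|\hat B\|\le2$ and

$$\mathbb E\|A-\hat B\|^2=\mathbb E\|R\|^2+\mathbb E\,\mathrm{opt}(\mu)^2.\tag{7}$$

To bound (7), we reveal the window in blocks of $m$ queries. We construct projectors $I=P_0\succeq P_1\succeq\cdots$ and $I=P_0'\succeq P_1'\succeq\cdots$, each determined by what has been revealed and by auxiliary randomness. Put $R_i=P_iRP_i'$ and

$$d_i=\mathbb E\max(1,\operatorname{rank}P_i,\operatorname{rank}P_i'),\qquad \Phi_i=\mathbb E\|R-R_i\|^2+\mathbb E\,\mathrm{opt}(\mu+R_i)^2.$$

Initially, $d_0=n$ and $\Phi_0=\mathbb E\,\mathrm{opt}(A)^2$.

*Choosing the advice.* The matrix $\mu+R_i$ lies in the patch $\{\mu+P_iXP_i'\}\cap\{\|\cdot\|\le3\}$. We need to choose a list for this patch measurably.

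Partition the compact set of triples $(\mu,P,P')$ into finitely many Borel cells. Choose the cells so that, on each one, the ranks are constant and $\mu+PXP'$ varies by at most $\delta/(1+\gamma)$ for every fixed $\|X\|\le2$. For each cell, take a smallest $(\gamma,\delta)$-list for one representative and add $0$ to it.

Let $W_i$ be the member of the resulting list nearest to $\mu+R_i$. It has finite range, and its entropy given the revealed data is at most $\kappa d_i$. Also $\|W_i\|\le6$, and

$$\|\mu+R_i-W_i\|\le\min\{3,\ \gamma_i\,\mathrm{opt}(\mu+R_i)+4\delta\},\tag{8}$$

where $\gamma_i=\gamma$ for $i\ge1$.

For $i=0$ we may take $\gamma_0=1$. Indeed, the patch is then the whole ball, so it contains a nearest point $B^*\in\mathcal F$ to $A$. Since $\mathrm{opt}(B^*)=0$, the list has a member within $3\delta$ of $B^*$.

*Reducing the dimension.* Apply Lemma 1 with $m$ fresh right queries to $R/2$, the projector $P_i$, the advice $W_i$, and $M_w=(w-\mu)P_i'/7$. Call the result $P_{i+1}$. Apply it again with $m$ fresh left queries to $R^\top/2$, $P_i'$, $W_i$, and $M_w=(P_{i+1}(w-\mu))^\top/7$. Call the result $P_{i+1}'$. We have

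$$R_i-R_{i+1}=(P_i-P_{i+1})RP_i'+P_{i+1}R(P_i'-P_{i+1}').$$

The lemma and (6) therefore give

$$\mathbb E\langle R_i-R_{i+1},W_i-\mu\rangle\le C\delta,\qquad d_{i+1}\le C\delta^{-4}\Big(1+\frac{\kappa d_i}m\Big)\le C\delta^{-4}+\frac{d_i}{2p}.\tag{9}$$

The matrices $R-R_i$, $R_i-R_{i+1}$ and $R_{i+1}$ are mutually orthogonal. In particular,

$$\|R_i-R_{i+1}\|^2+\|\mu+R_{i+1}-W_i\|^2=\|\mu+R_i-W_i\|^2+2\langle R_i-R_{i+1},W_i-\mu\rangle.$$

By (8), the first term on the right is at most $\gamma_i^2\,\mathrm{opt}(\mu+R_i)^2+24\delta$. Add $\|R-R_i\|^2$ to both sides, use $W_i\in\mathcal F$, and take expectations. This gives $\Phi_{i+1}\le\gamma_i^2\Phi_i+C\delta$, and hence

$$\Phi_{j+1}\le\gamma^{2j}\,\mathbb E\,\mathrm{opt}(A)^2+C(j+1)\gamma^{2j}\delta.\tag{10}$$

*The remaining block.* By (9),

$$d_{j+1}\le2C\delta^{-4}+n/p^{j+1}=2C\delta^{-4}+\kappa p\le\delta^2m.$$

Let $G$ hold the $m$ unused right queries, and put $Y=P_{j+1}RGG^\top P_{j+1}'/m$. For fixed $R,P,P'$ and a standard Gaussian vector $g$,

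$$\mathbb E\|PR(gg^\top-I)P'\|^2=\|PR\|^2\operatorname{rank}P'+\|PRP'\|^2.$$

Thus $\mathbb E\|Y-R_{j+1}\|^2\le8\delta^2$.

The conditional mean of $R_{j+1}$ given everything revealed estimates it at least as well as $Y$ does. By (6), this conditional mean has mean square at most $\delta^2$. Hence $\mathbb E\|R_{j+1}\|^2\le9\delta^2$.

Finally, $\mathrm{opt}(\mu)\le1$ implies $\mathrm{opt}(\mu)^2\le\mathrm{opt}(\mu+R_{j+1})^2+2\|R_{j+1}\|$. So (7) is at most $\Phi_{j+1}+15\delta$, and (10) completes the proof. $\square$

**Proof of Theorem 2.** If $\kappa>n$, then $n$ Gaussian queries determine $A$ and the bound holds. Otherwise, normalize as in Algorithm 1. Put $\Gamma=\gamma^j$ and

$$\ell(A,B)=\|A-B\|^2-\Gamma^2\,\mathrm{opt}(A)^2.$$

For $\|A\|\le1$ and $\|B\|\le2$, this loss is bounded by $9\Gamma^2$ in absolute value and is $8\Gamma^2$-Lipschitz in $A$. Define the risk of a decoder at $A$ as $\mathbb E\,\ell(A,\hat B)$, where $\hat B$ is computed from the sketch of $A+Z$.

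Choose a finite net $\mathcal N$ of the ball of radius $1/2$. Make it so fine that every $A$ in the ball has some $A'\in\mathcal N$ with $\|A-A'\|\le\delta$ and $d_{\rm TV}(A+Z,A'+Z)\le\delta$. For every decoder, the risks at $A$ and $A'$ then differ by at most $C\Gamma^2\delta$.

For each prior on $\mathcal N$, Lemma 2 applied to $A+Z$ supplies a Bayes decoder with average risk at most $C(j+1)\Gamma^2\delta$. Apply the minimax theorem to the closed convex hull of the risk vectors in $\mathbb R^{\mathcal N}$. After increasing $C$, some finite mixture of these decoders obeys the same bound on all of $\mathcal N$, and hence on the whole ball. For $c$ small, every $A$ in the ball therefore satisfies

$$\mathbb E\|A-\hat B\|^2\le\Gamma^2\,\mathrm{opt}(A)^2+\varepsilon^2/32.$$

The left side is also at most $9$. By Markov's inequality, with probability at least $\varepsilon^2/300$ the squared error exceeds its mean by at most $\varepsilon^2/32$. In that event $\|A-\hat B\|\le\Gamma\,\mathrm{opt}(A)+\varepsilon/4$.

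The repetitions in step 4 produce such a candidate with probability at least $1-\xi/2$. Estimating all candidate errors to within $\varepsilon/8$ loses at most another $\varepsilon/4$. The additive error is thus $\varepsilon/2=\varepsilon r$. The query bound follows from $(j+1)\varepsilon^{-2}\le\delta^{-1}$. $\square$

### 3.3 Contribution III: Characterizing the query complexity

Iterating the learner makes the additive error decay geometrically.

**Corollary 1.** Let $\varepsilon\le1/4$, $T\ge1$ and $B_0\in\mathcal F$. A Gaussian sketch $O(T\log2T)$ times as large as in Theorem 2 suffices to find, with probability $2/3$, a matrix $B\in\mathcal F$ with

$$\|A-B\|\le(1+4\varepsilon)\gamma^j\,\mathrm{opt}(A)+2^{-T}\|A-B_0\|.$$

No bound on $\|A-B_0\|$ needs to be known.

**Proof.** In round $t$, use fresh columns of the sketch to find $r_t$ between $\|A-B_t\|$ and $2\|A-B_t\|$. Stop if $r_t=0$. Otherwise run the learner from $(B_t,r_t)$ on further fresh columns. Give each step failure probability $1/(6T)$. Then $\|A-B_{t+1}\|\le\gamma^j\,\mathrm{opt}(A)+2\varepsilon\|A-B_t\|$, and summing the recursion gives the bound. $\square$

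**Corollary 2 (Near-optimal approximation).** For every $\mathcal F$ and $\varepsilon\in(0,1)$, with $\delta=c\varepsilon^2/\log(2n)$,

$$\frac{c\,\kappa(\mathcal F;1,3\varepsilon)}{\log(2n/\varepsilon)}-1\ \le\ Q(\mathcal F;1,\varepsilon)\ \le\ Q_G(\mathcal F;1,\varepsilon)\ \le\ C\delta^{-9}\big(1+\kappa(\mathcal F;1,\delta)\big).$$

**Proof.** Apply Theorems 1 and 2 with $\gamma=1$ and $j=\lceil\log_2n\rceil$. $\square$

**Corollary 3 (Constant-factor approximation).** For any sequence of families $\mathcal F_n\subseteq\mathbb R^{n\times n}$, the exponent

$$\inf_{\gamma\ge1}\ \sup_{\varepsilon>0}\ \limsup_{n\to\infty}\ \frac{\log(1+X(\mathcal F_n;\gamma,\varepsilon))}{\log n}$$

is the same for $X=\kappa$, $X=Q$ and $X=Q_G$.

**Proof.** The three exponents are nondecreasing in this order, by Theorem 1 and $Q\le Q_G$. By Theorem 2, the last exceeds the first by at most $1/(j+2)$, for every $j$. $\square$

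**Corollary 4 (Model selection).** Let $q\ge1$ and $a\ge0$. Suppose that each of $\mathcal F_1,\dots,\mathcal F_N$ has, for every $\varepsilon\in(0,1)$, a possibly adaptive $(1+\varepsilon)$-approximation algorithm with $q\varepsilon^{-a}$ queries. Then

$$Q_G\Big(\bigcup_i\mathcal F_i;1,\varepsilon\Big)\le\big(q+\sqrt{\log N}\big)\,\big(C\log(2n)/\varepsilon\big)^{C(1+a)}.$$

**Proof.** Let $\delta$ be as in Corollary 2, and put $\kappa_*=\max_i\kappa(\mathcal F_i;1,\delta/3)$. Consider a $d$-patch of the union, with radius $r$ about $B_0$.

Only those $\mathcal F_i$ with a point within $2r$ of $B_0$ matter. For each of them, the patch lies inside a $d$-patch of $\mathcal F_i$ of radius $3r$. This gives a $(1,\delta)$-list of size $Ne^{\kappa_*d}$. Alternatively, projecting a $(\delta r/2)$-net of the patch onto the union gives a list of size $(5/\delta)^{d^2}$.

Taking the smaller list shows that the union has entropy density at most $\kappa_*+\sqrt{\log N\,\log(5/\delta)}$. Bound $\kappa_*$ by Theorem 1 and apply Corollary 2. $\square$

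Already for $N=1$, this says that a Gaussian sketch matches every approximation scheme of polynomial cost in $1/\varepsilon$, up to a factor $\mathrm{poly}(\log n/\varepsilon)$.

### 3.4 Contribution IV: The power of adaptivity

Fix $\gamma$, $j$ and $\varepsilon$. By Theorems 1 and 2, a $\gamma$-approximation algorithm with $Q\ge1$ queries implies

$$Q_G(\mathcal F;\gamma^j,\varepsilon)=O\big(Q\,(n/Q)^{1/(j+2)}\log n\big).\tag{11}$$

No non-adaptive choice of queries improves this exponent.

**Theorem 3.** Fix integers $j\ge0$ and $k\ge3$, and fix $\gamma\ge8$. For all large $n$, there is a finite $\mathcal F\subseteq\mathbb R^{n\times n}$ with the following properties.

1. A two-round algorithm with $O((j+1)k)$ queries attains approximation factor $C\sqrt k\,\gamma$.
2. Every non-adaptive $(\gamma^{j+1}/8,\,1/16)$-learner needs $\Omega(n^{(1-2/k)/(j+2)})$ queries.

For large $\gamma$ we have $(C\sqrt k\gamma)^j\le\gamma^{j+1}/8$. Since $k$ is arbitrary, the exponent in (11) is optimal.

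**Proof.** Put $J=j+1$ and $\lambda=1/100$. We identify bits with signs.

*A code.* For each $\ell\ge2$, there is a binary linear map $\mathrm{Enc}(x;s)=G_1x+G_2s$ from $\mathbb F_2^\ell\times\mathbb F_2^\ell$ to $\mathbb F_2^{4\ell}$ with two properties.

- Encodings of distinct pairs differ in more than a $2\lambda$ fraction of positions.
- For uniform $s$, any set of at most a $\lambda$ fraction of positions is uniformly distributed, whatever $x$ is.

Indeed, for uniformly random $G_1,G_2$, union bounds over Hamming balls show that these fail with probabilities at most $2^{-1.4\ell}$ and $2^{-0.6\ell}$, respectively.

*The family.* Let $p$ be a multiple of $2k$, and put $N=p/(2k)$. A *key* $\omega$ consists of disjoint $k$-sets $S_1,\dots,S_N\subseteq[p]$ and signs $w_1,\dots,w_N$. Put $d_1=p$ and $d_i=4p\,d_{i-1}$. A member of $\mathcal F$ is block diagonal, with the following sign blocks.

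- The column $x_0=\mathrm{Enc}(\omega;0)$ has length $O(p\log p)$.
- The block $x_1\in\{\pm1\}^{p\times p}$ is arbitrary.
- For $2\le i\le J$, the block $x_i\in\{\pm1\}^{d_i\times p}$ stores an encoding $c_i=\mathrm{Enc}(x_{i-1};s_i)$, in the sense that $\prod_{v\in S_a}x_i(u,v)=w_a\,c_i(u)$ for all rows $u$ and all $a\le N$.
- The last block is the column $x_{J+1}=\mathrm{Enc}(x_J;0)$.

Scale block $0$ to norm $1$, and block $i\ge1$ to norm $\gamma^{1-i}$. Take $p$ as large as fits and pad with zeros, so that $p=\Theta(n^{1/(j+2)})$.

The diameter of $\mathcal F$ is at most $3$. The key and $x_{i-1}$ determine all earlier blocks, so two members that share them are within $3\gamma^{1-i}$ of each other. The key and $x_J$ determine the whole matrix.

*Part 1.* Let $B^*$ be a nearest member of $\mathcal F$ to $A$, and put $\theta=\sqrt{\lambda/(20k)}$.

Query block $0$ and decode a key from its signs. For each $2\le i\le J$, query the $k$ columns of a uniformly random $S_a$, multiply their signs in each row by $w_a$, and decode $x_{i-1}$. Decode $x_J$ from the last column. Complete each decoded block and the key to a member of $\mathcal F$ when possible. Add one arbitrary member as a further candidate.

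Suppose that $\mathrm{opt}(A)\le\theta\gamma^{1-i}$, with $i\ge2$. Then at most a $\theta^2$ fraction of the signs in each of blocks $0$ and $i$ differ from those of $B^*$. The key is decoded correctly, and the expected fraction of errors in the word read from block $i$ is at most $2k\theta^2=\lambda/10$. So $x_{i-1}$ is decoded correctly with probability at least $0.9$.

Take the largest such $i\le J+1$, or $i=1$ if there is none. If $i=J+1$, the corresponding candidate is $B^*$. Otherwise $\mathrm{opt}(A)>\theta\gamma^{-i}$, and the candidate has error at most

$$\mathrm{opt}(A)+3\gamma^{1-i}\le(1+3\gamma/\theta)\,\mathrm{opt}(A).$$

A further $O(\log(J+1))$ Gaussian queries select a candidate within a factor $2$ of the best.

*Part 2: the input distribution.* Draw $\omega$, $x_1$ and the $s_i$ uniformly. Draw the rows of each later block independently and uniformly subject to their constraints. Call the resulting member $B^\circ$.

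Form $A$ by deleting block $J+1$ and adding independent $N(0,\sigma^2)$ noise to the entries of $x_1,\dots,x_J$ before scaling, where $\sigma=\gamma^{-J}/2$. Write $\tilde x_i$ for the noisy blocks. With probability $1-o(1)$, we have $\|A-B^\circ\|\le2\gamma^{-J}$.

Give the learner a fixed $B_0\in\mathcal F$ and $r=4$. A successful output is within distance $1$ of $B^\circ$, so it gets at least three quarters of the signs of $x_1$ right. We show that this has probability $o(1)$ for any fixed set of $m=\lfloor p^{1-2/k}\rfloor$ queries.

Let $V_i$ and $U_i$ have $m$ orthonormal columns whose spans contain the restrictions to block $i$ of the right and left queries. Let $V_i^\perp$ complete $V_i$ to an orthonormal basis. All answers are determined by $\omega$ and

$$Y_i=\tilde x_iV_i\quad(2\le i\le J),\qquad Y'=\big(\tilde x_1V_1,\ (U_i^\top\tilde x_iV_i^\perp)_{i\le J}\big).$$

The noises in all these entries are independent. We use the following fact, obtained by integrating the supremum of the densities.

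(E) For $v\in[-K,K]^s$, the density of $N(v,\sigma^2I_s)$ is at most $(1+K/\sigma)^s$ times a probability density that does not depend on $v$.

*Part 2: one row.* Let $\tau_i(\omega)$ be the total variation distance between the laws of row $u$ of $Y_i$ under $c_i(u)=1$ and $c_i(u)=-1$. We show that $\mathbb E_\omega\tau_i=o(1)$, following [16, 17].

Let $x$ be uniform in $\{\pm1\}^p$, and let $y=V_i^\top x+\sigma z$ with $z$ standard Gaussian. Let $\phi_y$ be the posterior density of $x$ relative to the uniform measure. By (E),

$$\mathbb E_y\|\phi_y\|_\infty\le e^b,\qquad b=m\log(1+\sqrt p/\sigma).$$

Expanding the parity constraints in the Fourier basis gives

$$\tau_i(\omega)=\mathbb E_y\Big|\sum_{T\subseteq[N],\ |T|\text{ odd}}\Big(\prod_{a\in T}w_a\Big)\,\hat\phi_y\Big(\bigcup_{a\in T}S_a\Big)\Big|.$$

For each $y$, this sum is half the difference of two likelihood ratios, each of which averages to $1$ over $w$. The values of $y$ with $\|\phi_y\|_\infty>e^{2b}$ therefore contribute at most $e^{-b}$ to $\mathbb E_\omega\tau_i$.

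For any other $y$, put $F_\ell=\sum_{|S|=\ell}\hat\phi_y(S)^2$. Since $\binom p{kt}\ge\binom{2N}t^k$, the mean square of the sum over $\omega$ is at most

$$\sum_{t=1}^N\frac{\binom Nt}{\binom p{kt}}F_{kt}\le\sum_{t=1}^N\Big(\frac t{2N}\Big)^{(k-1)t}F_{kt}.\tag{12}$$

The hypercontractive inequality [18] states that $\sum_S\alpha^{|S|}\hat f(S)^2\le\|f\|_{1+\alpha}^2$ for $\alpha\in[0,1]$. It gives $F_\ell\le\alpha^{-\ell}e^{2b(2\alpha)}$.

For $t\le16b$, take $\alpha=t/(16b)$. The $t$-th term of (12) is then at most $[2(16b)^k/(2N)^{k-1}]^t$. For $t>16b$, take $\alpha=1$. The term is then at most $(e^{1/4}/2)^t$. Since $b\to\infty$ and $b^k=o(N^{k-1})$, the sum (12) is $o(1)$, as required.

*Part 2: all blocks.* All but an $o(1)$ fraction of keys satisfy $\tau_i\le\lambda/2$ for every $i$. Fix such a key.

Each row of $Y_i$ can be generated by consulting its bit of $c_i$ with probability $\tau_i$, independently of the other rows, and otherwise sampling from a fixed law. With probability $1-o(1)$, at most $\lambda d_i$ bits are consulted. These bits are uniform by the second property of the code. Hence the law of $Y_i$ given $x_{i-1}$ is within $o(1)$ of a law $\nu_i$ that does not depend on $x_{i-1}$.

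Given $x_{i-1}$, the variable $Y_i$ is independent of $(x_1,Y_2,\dots,Y_{i-1})$. It follows that the law of $(x_1,Y_2,\dots,Y_J)$ is within $o(1)$ of $\mathrm{Unif}\otimes\nu_2\otimes\cdots\otimes\nu_J$ in total variation. After removing mass $o(1)$, it is dominated by this product.

Finally, $Y'$ has at most $(J+1)mp$ entries, whose noiseless values are at most $n$ in magnitude. By (E), its conditional density is at most $e^{O(mp\log n)}$ times a fixed density. An output independent of $x_1$ gets three quarters of its signs right with probability at most $e^{-p^2/8}$. The success probability is therefore at most

$$o(1)+e^{O(mp\log n)-p^2/8}=o(1).\qquad\square$$

## 4 Discussion

A matrix family is hard to learn when it requires many distinct answers on a small patch. Corollaries 2 and 3 make precise the sense in which there is no other source of hardness.

The characterization is scale-sensitive, like the fat-shattering dimension: the upper and lower bounds evaluate $\kappa$ at different parameters. Theorem 3 shows that the loss in $\gamma$ is unavoidable for non-adaptive algorithms. We have not optimized the dependence on $\varepsilon$, and we do not know whether the additive term in Corollary 1 can always be removed. It also remains open which families admit an efficient decoder with a comparable number of queries.
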